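\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\WLC}{\mathrm{WLC}}
\newcommand{\Proba}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
\numberwithin{equation}{section}

\title{Entropy minimizing proposals are worst-case optimal by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the cost of importance sampling is measured by relative entropy, C\'erou, H\'eas and Rousset identified the best proposal against the worst target of a convex class as the entropy minimizer of that class. We give a short, self-contained proof. In the atomless case, the minimizer is the average of an explicit circle of admissible targets, all with the same entropy. This removes the measurable selection argument on which the original proof rests. The general min-max theorem is reduced to one identity and one truncation. Counter-examples show that its printed statement needs correcting, and we prove it under a hypothesis that is both necessary and sufficient.
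\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Importance sampling} estimates averages under a \emph{target} $\eta\in\Proba(E)$ by drawing from a \emph{proposal} $\mu\in\Proba(E)$ and weighting each draw by $\d\eta/\d\mu$. Chatterjee and Diaconis~\cite{ChaDia} proved that about $\exp\Ent(\eta\mid\mu)$ draws are needed, provided that the log-weight is concentrated under $\eta$. Relative entropy is thus a natural log-cost. Which proposal keeps it smallest when the target is only known to lie in a given set?\medskip

C\'erou, H\'eas and Rousset~\cite{CHR} pose the question as follows. Fix a reference distribution $\pi$, a convex set $\calC\subset\Proba(E)$, and a set $\calA\subset\calC$ of admissible targets. Suppose that $\Ent(\,\cdot\mid\pi)$ attains a finite minimum $h_\ast$ on $\calC$, at $\mu_\ast$. For $h\in[h_\ast,+\infty)$, the \emph{worst-case log-cost} of a proposal $\mu$ is
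\[
\WLC_h(\mu\mid\pi)=\sup_{\eta\in\calA,\ \Ent(\eta\mid\pi)\le h}\Ent(\eta\mid\mu)-h .
\]
Their answer is that $\mu_\ast$ is the unique optimal proposal when $\calA$ is rich enough. More precisely,
\begin{equation}\label{eq:main}
\begin{aligned}
\WLC_h(\mu_\ast\mid\pi)&=-h_\ast,\\
\WLC_h(\mu\mid\pi)&\ge \WLC_h(\mu_\ast\mid\pi)+\Ent(\mu_\ast\mid\mu)\qquad\forall\mu\in\Proba(E).
\end{aligned}
\end{equation}
They give two theorems. The first \cite[Theorem~3.1]{CHR} assumes that half-spaces around $\mu_\ast$ contain admissible targets with entropy close to $h$. The second \cite[Theorem~3.3]{CHR} checks this assumption when $\calC$ constrains only the law of a statistic $T$, and $\pi$ is atomless given $T$. We know of no proof other than theirs.\medskip

Most of their work goes into the second theorem. For each test function $f$, they condition $\mu_\ast$ on a set where $f$ is largest in each fibre of $T$. To build this set measurably they use the independent complement theorem \cite[Theorem~10.8.3]{Bog} and an appendix of two selection lemmas. The entropies are then computed by the chain rule.\medskip

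None of this is needed, because the set does not have to be selected. A conditional distribution function gives a uniform variable $S$ independent of $T$. View $S$ as a point on a circle, and let $\eta_u$ be $\mu_\ast$ conditioned on $S$ lying in the arc of length $\e^{h_\ast-h}$ that starts at $u$. Every $\eta_u$ is admissible and has entropy $h$, and the average of the $\eta_u$ is $\mu_\ast$. Hence, for every proposal $\mu$,
\begin{equation}\label{eq:average}
\int_0^1\Ent(\eta_u\mid\mu)\,\d u=h-h_\ast+\Ent(\mu_\ast\mid\mu).
\end{equation}
A supremum is at least an average, which gives the lower bound in~\eqref{eq:main}. The upper bound is the Pythagorean inequality, whose short proof we include.\medskip

The statements printed in~\cite{CHR} need two corrections. First, the last term of~\eqref{eq:main} is printed as $\Ent(\mu\mid\mu_\ast)$. That inequality is false, and the computation in~\cite{CHR} does lead to $\Ent(\mu_\ast\mid\mu)$. Second, the printed half-space assumption is too weak. It involves only bounded functions and lets the entropy exceed $h$, whereas the proof applies it to $\ln(\pi/\mu)$ with entropy at most $h$. Under the printed assumption, $\mu_\ast$ can fail to be optimal. We prove the first theorem under a corrected assumption that is \emph{equivalent} to~\eqref{eq:main}, so it cannot be weakened. The second theorem needs no added assumption, and we prove it under a weaker one.\medskip

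The ingredients have a history. The Pythagorean inequality is due to Csisz\'ar~\cite{Csi}, and the proof below is the classical one through Tops{\o}e's compensation identity~\cite{Top}. Averaging over a prior is the easy half of the redundancy--capacity theorem~\cite{Kem,Hau}. An inequality of the form~\eqref{eq:main} is known to hold at the minimax center of any set of finite radius \cite[Lemma~19]{Nak}; the issue here is to identify that center. The variable $S$ is Rosenblatt's transform~\cite{Ros} (see~\cite{Del} for its existence on general spaces), and randomly shifted intervals are familiar from systematic sampling~\cite{Mad}. From~\cite{CHR} we keep the decomposition~\eqref{eq:change}, its use with the function $\ln(\pi/\mu)$, and the idea of conditioning $\mu_\ast$ on an event of probability $\e^{h_\ast-h}$ independent of $T$. Our contribution is to replace selection by averaging, and to find the exact hypothesis of the general theorem. No result of the works just cited is assumed in the proofs.\medskip

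Section~\ref{sec:min} contains the two facts about entropy that we use. The two theorems are proved in Sections~\ref{sec:general} and~\ref{sec:atomless}. Section~\ref{sec:counter}, on which those proofs do not depend, justifies the corrections. Section~\ref{sec:gibbs} treats Gibbs proposals.

\section*{Notation}
We write $\eta(f)=\int f\,\d\eta$, and $T\sharp\eta$ for the image of $\eta$ under $T$. The symbol $\eta/\mu$ stands for the ratio, with values in $[0,+\infty]$, of densities with respect to a common dominating measure, and $\Ent(\eta\mid\mu)=\eta(\ln\frac{\eta}{\mu})$. The negative part of $\ln\frac\eta\mu$ is at most $\frac\mu\eta$, and $\eta(\frac\mu\eta)\le1$. So the entropy is always defined. It is non-negative, vanishes only if $\eta=\mu$, and is infinite unless $\eta\ll\mu$. The objects $\pi,\calA,\calC,\mu_\ast,h_\ast$ are as in the introduction throughout.

\section{Entropy minimizing distributions}\label{sec:min}

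\subsection{Change of reference}
If $\Ent(\eta\mid\nu)<+\infty$, then $\ln\frac\eta\nu$ is $\eta$-integrable. Subtracting it from $\ln\frac\eta\mu$ shows that, for every $\mu\in\Proba(E)$, the negative part of $\ln\frac\nu\mu$ is $\eta$-integrable and
\begin{equation}\label{eq:change}
\Ent(\eta\mid\mu)=\Ent(\eta\mid\nu)+\eta\Big(\ln\frac\nu\mu\Big).
\end{equation}
Both sides may equal $+\infty$.

\subsection{The Pythagorean inequality}

\begin{The}[\cite{Csi,Top}]\label{th:pyth}
For every $\eta\in\calC$,
\begin{equation}\label{eq:pyth}
\Ent(\eta\mid\pi)\ge\Ent(\eta\mid\mu_\ast)+h_\ast .
\end{equation}
In particular, $\mu_\ast$ is the only minimizer of $\Ent(\,\cdot\mid\pi)$ on $\calC$.
\end{The}

\begin{proof}
We may assume $\Ent(\eta\mid\pi)<+\infty$. For $t\in(0,1)$, let $\mu_t=t\eta+(1-t)\mu_\ast\in\calC$. Both $\eta$ and $\mu_\ast$ have a bounded density with respect to $\mu_t$. Apply~\eqref{eq:change} to each of them, with $\nu=\mu_t$ and $\mu=\pi$, and drop the term $\Ent(\mu_\ast\mid\mu_t)\ge0$:
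\[
t\,\Ent(\eta\mid\pi)+(1-t)h_\ast\ge t\,\Ent(\eta\mid\mu_t)+\Ent(\mu_t\mid\pi)\ge t\,\Ent(\eta\mid\mu_t)+h_\ast .
\]
Thus $\Ent(\eta\mid\pi)-h_\ast\ge\Ent(\eta\mid\mu_t)\ge\eta\big(-\ln(t+\frac{\mu_\ast}{\eta})\big)$. The last integrand is at least $-\frac{\mu_\ast}{\eta}$, and it increases to $\ln\frac{\eta}{\mu_\ast}$ as $t\downarrow0$. Monotone convergence gives~\eqref{eq:pyth}.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The general min-max theorem}\label{sec:general}

Here $E$ is any measurable space. Let $\Phi$ be the set of measurable functions $f:E\to\R$ that are bounded from above and satisfy $\pi(\e^{-f})<+\infty$. It contains all bounded measurable functions. Each $f\in\Phi$ is $\eta$-integrable whenever $\Ent(\eta\mid\pi)<+\infty$, as~\eqref{eq:change} shows with $\nu=\pi$ and $\mu\propto\e^{-f}\pi$.

\begin{The}\label{th:general}
Let $h\ge h_\ast$. Assume that for every $f\in\Phi$ and every $\eps>0$, some $\eta\in\calA$ satisfies
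\begin{equation}\label{eq:H}
h-\eps\le\Ent(\eta\mid\pi)\le h\qquad\text{and}\qquad\eta(f)\ge\mu_\ast(f)-\eps .
\end{equation}
Then~\eqref{eq:main} holds.
\end{The}

In particular, $\mu_\ast$ is the unique minimizer of $\WLC_h(\,\cdot\mid\pi)$. If the assumption holds for all large $h$, it is also the unique minimizer of $\limsup_{h\to+\infty}\WLC_h(\,\cdot\mid\pi)$.

\begin{proof}
Let $\mu\in\Proba(E)$, and let $m$ be a finite function equal to $\mu/\pi$ $\pi$-almost everywhere, so that $\pi(m)\le1$. For $\delta>0$, the function $f_\delta=-\ln(m+\delta)$ belongs to $\Phi$, and $f_\delta\uparrow\ln\frac\pi\mu$ $\pi$-almost everywhere as $\delta\downarrow0$. If $\eta$ satisfies~\eqref{eq:H} for $f_\delta$, then by~\eqref{eq:change}
\[
\Ent(\eta\mid\mu)\ge\Ent(\eta\mid\pi)+\eta(f_\delta)\ge h+\mu_\ast(f_\delta)-2\eps .
\]
Let $\eps\downarrow0$, then $\delta\downarrow0$. Monotone convergence and~\eqref{eq:change} give
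\[
\WLC_h(\mu\mid\pi)\ge\mu_\ast\Big(\ln\frac\pi\mu\Big)=-h_\ast+\Ent(\mu_\ast\mid\mu).
\]
For $\mu=\mu_\ast$, the reverse inequality follows from~\eqref{eq:pyth}.
\end{proof}

\subsection{The atomless case}\label{sec:atomless}

Now let $E$ be standard Borel, and let $T:E\to F$ be a measurable map into any measurable space. Write $\pi_t=\pi(\,\cdot\mid T=t)$, so that the law of $(T(x),x)$ under $\pi$ is $T\sharp\pi(\d t)\,\pi_t(\d x)$. Suppose that
\[
\calC=\{\eta\in\Proba(E):\ T\sharp\eta\in\calC_T\}
\]
for a convex set $\calC_T\subset\Proba(F)$.

\begin{The}\label{th:atomless}
Assume that:
\begin{enumerate}
\item $\pi_t$ is atomless for $T\sharp\pi$-almost every $t$;
\item $\calA$ contains every distribution of the form $\mu_\ast(\,\cdot\mid A)$ that lies in $\calC$.
\end{enumerate}
Then for every $h\ge h_\ast$ and every $\mu_\ast$-integrable $f$, some $\eta\in\calA$ satisfies $\Ent(\eta\mid\pi)=h$ and $\eta(f)\ge\mu_\ast(f)$. In particular, \eqref{eq:main} holds for every $h\ge h_\ast$.
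\end{The}

\begin{proof}
\underline{Step 1.} \emph{The density of $\mu_\ast$ is a function of $T$.} Let $r(T)$ be the conditional expectation of $\mu_\ast/\pi$ given $T$, under $\pi$. The distribution $r(T)\pi$ has the same image under $T$ as $\mu_\ast$, so it lies in $\calC$. By Jensen's inequality its entropy is at most $h_\ast$. Hence $\mu_\ast=r(T)\pi$, by uniqueness of the minimizer.\medskip

\underline{Step 2.} \emph{Under $\mu_\ast$, some uniform variable $S$ is independent of $T$.} Identify $E$ with a Borel subset of $\R$, and set
\[
G_t(x)=\pi_t\big((-\infty,x]\big),\qquad S(x)=G_{T(x)}(x).
\]
The function $G$ is measurable in $t$ and right-continuous in $x$, hence jointly measurable, so $S$ is measurable. For almost every $t$, the distribution function $G_t$ is continuous, and therefore $\pi_t(G_t\le s)=s$ for all $s\in[0,1]$. For measurable $B\subset F$, Step~1 then gives
\[
\mu_\ast(T\in B,\ S\le s)=\int_B r(t)\,\pi_t(G_t\le s)\;T\sharp\pi(\d t)=s\,\mu_\ast(T\in B).
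\]

\underline{Step 3.} \emph{Averaging.} Let $p=\e^{h_\ast-h}\in(0,1]$. For $u\in[0,1)$, set
\[
A_u=\{x:\ (S(x)-u)\bmod 1<p\},\qquad\eta_u=p^{-1}\one_{A_u}\,\mu_\ast .
\]
Under $\mu_\ast$, the event $A_u$ has probability $p$ and is independent of $T$. So $\eta_u=\mu_\ast(\,\cdot\mid A_u)$ and $T\sharp\eta_u=T\sharp\mu_\ast$. It follows that $\eta_u\in\calA$, and that
\[
\Ent(\eta_u\mid\pi)=-\ln p+\eta_u\big(\ln r(T)\big)=-\ln p+\mu_\ast\big(\ln r(T)\big)=h .
\]
For each $x$, the set $\{u:x\in A_u\}$ has length $p$. By Fubini's theorem,
\begin{equation}\label{eq:bary}
\int_0^1\eta_u(f)\,\d u=\mu_\ast(f),
\end{equation}
so $\eta_u(f)\ge\mu_\ast(f)$ for some $u$. Theorem~\ref{th:general} now yields~\eqref{eq:main}.
\end{proof}

\begin{Rem}
The last appeal to Theorem~\ref{th:general} can be skipped. By~\eqref{eq:change} with $\nu=\mu_\ast$, we have $\Ent(\eta_u\mid\mu)=h-h_\ast+\eta_u(\ln\frac{\mu_\ast}{\mu})$. Identity~\eqref{eq:bary} holds as soon as the negative part of $f$ is $\mu_\ast$-integrable, so integrating over $u$ gives~\eqref{eq:average}. With~\eqref{eq:pyth}, this is~\eqref{eq:main}. It also shows that the uniform distribution of $u$ is a least favourable prior on the targets.
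\end{Rem}

\begin{Rem}\label{rem:ass2}
In \cite[Theorem~3.3]{CHR}, the set $\calA\subset\calC$ must contain \emph{all} the distributions $\mu_\ast(\,\cdot\mid A)$. Assumption~2 is weaker, and it always holds when $\calA=\calC$. The difference matters. If $A=\{\ln\frac{\mu_\ast}{\pi}<h_\ast\}$ has positive $\mu_\ast$-measure, then by~\eqref{eq:change} the distribution $\mu_\ast(\,\cdot\mid A)$ violates~\eqref{eq:pyth}, so it is not in $\calC$. Since $\ln\frac{\mu_\ast}{\pi}$ has mean $h_\ast$ under $\mu_\ast$, the original assumption, read literally, forces $\mu_\ast/\pi$ to be constant $\mu_\ast$-almost everywhere.
\end{Rem}

\subsection{A converse and three counter-examples}\label{sec:counter}

We first show that the assumption of Theorem~\ref{th:general} cannot be weakened.

\begin{Pro}\label{pro:converse}
If~\eqref{eq:main} holds for some $h\ge h_\ast$, then so does the assumption of Theorem~\ref{th:general} for that $h$.
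\end{Pro}

\begin{proof}
Let $f\in\Phi$ and $\eps>0$. After subtracting a constant, we may assume $f\le0$. Set $\theta=\eps/(\eps+|\mu_\ast(f)|)\in(0,1]$, and let $\mu=\e^{-\theta f}\pi/Z$, where $Z=\pi(\e^{-\theta f})\le\pi(\e^{-f})<+\infty$. If $\Ent(\eta\mid\pi)$ is finite, then~\eqref{eq:change} reads
\[
\Ent(\eta\mid\mu)=\Ent(\eta\mid\pi)+\theta\,\eta(f)+\ln Z .
\]
This applies in particular to $\eta=\mu_\ast$. So~\eqref{eq:main} provides $\eta\in\calA$ with $\Ent(\eta\mid\pi)\le h$ and
\[
\big[\Ent(\eta\mid\pi)-h\big]+\theta\,\big[\eta(f)-\mu_\ast(f)\big]\ge-\theta\eps .
\]
The first bracket is at most $0$, so the second is at least $-\eps$. The second is at most $|\mu_\ast(f)|$, so the first is at least $-\theta(\eps+|\mu_\ast(f)|)=-\eps$.
\end{proof}

The assumption printed in \cite[Theorem~3.1]{CHR} is that, for every \emph{bounded} measurable $f$ and every $\eps>0$, some $\eta\in\calA$ satisfies
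\begin{equation}\label{eq:H0}
|\Ent(\eta\mid\pi)-h|\le\eps\qquad\text{and}\qquad\eta(f)\ge\mu_\ast(f)-\eps .
\end{equation}
The next examples show that each of our changes is needed. In all three, $\pi$ is Lebesgue measure on $E=[0,1]$ and $\pi\in\calC$, so that $\mu_\ast=\pi$ and $h_\ast=0$.

\begin{Exa}[The order of the arguments]
Let $\calA=\calC=\Proba(E)$. Theorem~\ref{th:atomless} applies with $T$ constant, and so do the assumptions of both theorems of~\cite{CHR}. For $\mu=\frac12(\pi+\delta_0)$ and $\eta\ll\pi$, we have $\Ent(\eta\mid\mu)=\Ent(\eta\mid\pi)+\ln2$. Therefore, for every $h\ge0$,
\[
\WLC_h(\mu\mid\pi)-\WLC_h(\pi\mid\pi)=\ln2=\Ent(\pi\mid\mu),
\]
whereas $\Ent(\mu\mid\pi)=+\infty$. So~\eqref{eq:main} is sharp, and the inequality with $\Ent(\mu\mid\mu_\ast)$ fails.
\end{Exa}

\begin{Exa}[Entropy above $h$]
Let $h>0$, $\calC=\Proba(E)$ and $\calA=\{\pi\}\cup\{\eta:\Ent(\eta\mid\pi)>h\}$. The distributions $\eta_u$ built at level $h+\eps$, with $T$ constant, belong to $\calA$, so~\eqref{eq:H0} holds. But $\pi$ is the only admissible target with entropy at most $h$. Hence $\WLC_h(\pi\mid\pi)=-h\ne-h_\ast$.
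\end{Exa}

\begin{Exa}[Bounded test functions]\label{exa:bounded}
Let $h=1$. Let $\nu_n$ be uniform on $[0,\e^{-n}]$, and $\eta_n=(1-\frac1n)\pi+\frac1n\nu_n$. Take for $\calA=\calC$ the convex hull of $\pi$ and the $\eta_n$ with $n\ge100$.

Since $\Ent(\nu_n\mid\pi)=n$, convexity gives $\Ent(\eta_n\mid\pi)\le1$. The density of $\eta_n$ is at least $\e^n/n$ on a set of $\eta_n$-measure at least $1/n$, and it equals $1-\frac1n$ elsewhere. Thus
\[
\Ent(\eta_n\mid\pi)\ge1-\frac{\ln n}{n}+\ln\Big(1-\frac1n\Big)\longrightarrow1 .
\]
Moreover $|\eta_n(f)-\pi(f)|\le2\|f\|_\infty/n$. So~\eqref{eq:H0} holds, even with entropy at most $h$, and $\WLC_1(\pi\mid\pi)=0$. Now consider the proposal
\[
\mu=\frac12\,\pi+\frac12\sum_{n\ge2}\frac{\nu_n}{n(n-1)} .
\]
It satisfies $\Ent(\pi\mid\mu)\le\ln2$ and $\Ent(\nu_n\mid\mu)\le\ln(2n^2)$. By convexity,
\[
\Ent(\eta_n\mid\mu)\le\ln2+\frac{2\ln n}{n}<0.8\qquad(n\ge100),
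\]
and the bound $0.8$ extends to all of $\calC$. Hence $\WLC_1(\mu\mid\pi)\le-0.2$, and the entropy minimizer is \emph{not} an optimal proposal.
\end{Exa}

\begin{Rem}
The proposal in Example~\ref{exa:bounded} has an unbounded density, and this is unavoidable. Suppose that~\eqref{eq:H} is assumed only for bounded $f$. If $\mu/\pi$ is $\pi$-essentially bounded, the functions $f_\delta$ in the proof of Theorem~\ref{th:general} can be taken bounded. That proof then still gives $\WLC_h(\mu\mid\pi)\ge-h_\ast+\Ent(\mu_\ast\mid\mu)$.
\end{Rem}

\section{Gibbs proposals}\label{sec:gibbs}

We close with the main application of~\cite{CHR}, which by Remark~\ref{rem:ass2} requires the weaker form of Assumption~2. Let $E$ be standard Borel, let $T:E\to\R^d$ be bounded and measurable, and let $C\subset\R^d$ be convex. Take $\calA=\calC=\{\eta:\eta(T)\in C\}$, and write $\mu_\beta=\e^{\langle\beta,T\rangle}\pi/Z_\beta$. Suppose that some $\beta\in\R^d$ satisfies
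\[
\mu_\beta(T)\in C\qquad\text{and}\qquad\langle\beta,\,t-\mu_\beta(T)\rangle\ge0\quad\forall t\in C .
\]
For $\eta\in\calC$ with finite entropy, \eqref{eq:change} gives
\[
\Ent(\eta\mid\pi)\ge\langle\beta,\eta(T)\rangle-\ln Z_\beta\ge\langle\beta,\mu_\beta(T)\rangle-\ln Z_\beta=\Ent(\mu_\beta\mid\pi),
\]
so $\mu_\ast=\mu_\beta$. If $\pi$ is atomless given $T$, Theorem~\ref{th:atomless} shows that $\mu_\beta$ is the unique worst-case optimal proposal in $\Proba(E)$, for every $h\ge\Ent(\mu_\beta\mid\pi)$.

\begin{thebibliography}{99}

\bibitem{Bog} V.~I. Bogachev. \emph{Measure Theory}, Vol.~II. Springer, 2007.

\bibitem{CHR} F.~C\'erou, P.~H\'eas and M.~Rousset. Entropy minimizing distributions are worst-case optimal importance proposals. arXiv:2212.04292, 2022.

\bibitem{ChaDia} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135, 2018.

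\bibitem{Csi} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3:146--158, 1975.

\bibitem{Del} F.~Delbaen. Conditionally atomless extensions of sigma algebras. arXiv:2003.09254, 2020.

\bibitem{Hau} D.~Haussler. A general minimax result for relative entropy. \emph{IEEE Trans. Inform. Theory}, 43:1276--1280, 1997.

\bibitem{Kem} J.~H.~B. Kemperman. On the Shannon capacity of an arbitrary channel. \emph{Indag. Math. (Proceedings)}, 77:101--115, 1974.

\bibitem{Mad} W.~G. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20:333--354, 1949.

\bibitem{Nak} B.~Nakibo\u{g}lu. The R\'enyi capacity and center. \emph{IEEE Trans. Inform. Theory}, 65:841--860, 2019. arXiv:1608.02424.

\bibitem{Ros} M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23:470--472, 1952.

\bibitem{Top} F.~Tops{\o}e. Information-theoretical optimization techniques. \emph{Kybernetika}, 15:8--27, 1979.

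\end{thebibliography}
\end{document}
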